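# Trust-region radii that serve every linear cost: a characterization of isoparametric and focal submanifolds of spheres

Claude

*Autonomous unpublished manuscript*

For the Rayleigh quotient of a single vector, the implicit trust region of the Newton model is a ball whose radius does not depend on the matrix. We ask which other problems admit a radius that can be fixed before the data are known. We consider linear costs on a compact connected submanifold $M$ of a Euclidean sphere, with the induced metric and the Newton model. The retraction is the exponential map or the metric projection. We prove that a single radius places the exact trust-region step in the implicit trust region, for all costs and all iterates, if and only if $M$ is an isoparametric submanifold or a focal manifold of one. This class includes the Grassmann, Stiefel and flag manifolds in their usual embeddings. On it, exact steps with a small fixed radius contract the optimality gap from every starting point, by a factor that does not depend on the cost. On every other $M$, arbitrarily short Newton steps increase suitably chosen costs, even at points where the Hessian is positive definite.

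*Keywords:* optimization on manifolds, trust-region methods, Newton's method, isoparametric submanifolds, symmetric eigenvalue problem

## 1. Introduction

A trust-region method must discover how far its model can be believed. The Riemannian trust-region method of Absil et al. (2007) does so by adjusting a radius according to the ratio $\rho$ of actual to predicted decrease. The implicit method of Baker et al. (2008) dispenses with the radius and minimizes the model over the set $\{\rho\geqslant\rho'\}$.

The implicit method is efficient when that set is understood in advance. For one eigenvector of a pencil $(A,B)$, Baker et al. (2008) found that the Newton model satisfies
$$\rho(\eta)=\frac{1}{1+\eta^TB\eta}.$$
Hence the radius $\sqrt{1/\rho'-1}$ is correct for every $A$ and at every iterate. They had no comparably usable formula for several eigenvectors, and they left the identification of further applications open.

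General complexity theory does not explain this behaviour. The guaranteed radius shrinks with the requested accuracy in Boumal et al. (2019), and with the strict saddle parameters in Goyens and Royer (2024). For the Rayleigh quotient, those parameters are proportional to the spectral gap. The gradient analysis of Alimisis and Vandereycken (2022) exploits the geometry of the Grassmannian, but its linear rates also depend on the gap. When minimizers are not isolated, exact trust-region steps can behave badly; see Rebjock and Boumal (2023). Karimireddy et al. (2018) obtain global linear rates from a stability condition on the Hessian, but for convex functions.

This paper asks *on which manifolds one radius works for all data*. The Rayleigh quotient is a linear function of the orthogonal projector onto the current subspace, and the projectors of a given rank lie on a sphere. We therefore study linear costs on compact connected submanifolds of spheres. This setting also covers the Brockett cost, singular value problems and rank-one tensor approximation.

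For the exponential map and the metric projection, we show that such a radius exists exactly when the manifold has constant principal curvatures. A version of the result holds for every second-order retraction. On these manifolds we obtain a global linear rate, counted in outer iterations, that is uniform over all linear costs. No gap, isolated minimizer or favourable starting point is required.

The converse needs only the assumption that short Newton steps at points with positive definite Hessian do not go uphill. This local assumption therefore forces every local minimizer of every linear cost to be global.

We rely on the normal holonomy theorem of Olmos (1990) and on the theory of isoparametric submanifolds. The reflections in our proof follow the construction of Terng (1985), with the difference that only the smallest principal curvature is initially known to be constant. The closest rigidity result known to us is that transnormal functions on spheres have isoparametric level sets; see Wang (1987) and Miyaoka (2013). We know of no earlier link between this geometry and the trust-region ratio.

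Section 2 states the main theorem and reviews the geometry. Section 3 contains the proof. Section 4 lists examples, derives the convergence rate and returns to the block eigenvalue problem.

## 2. Universal Trust-Region Radii

### 2.1 *Setting and main result*

Throughout, $M$ is a compact, connected, smooth embedded submanifold of the unit sphere of $\mathbb R^N$. It has positive dimension and carries the induced metric. The retraction $R$ is smooth, defined near the zero section, and of second order: the curve $t\mapsto R_x(t\xi)$ has zero intrinsic acceleration at $t=0$. Radii are understood to be small enough for $R$ to be defined.

Let $\nu_xM$ be the normal space in $\mathbb R^N$ and let $\alpha$ be the second fundamental form. The shape operator of $v\in\nu_xM$ is given by $\langle S_v\xi,\eta\rangle=\langle v,\alpha(\xi,\eta)\rangle$. The position vector $x$ is normal, and $S_x=-I$. We write $c=c^\top+c^\perp$ for the decomposition of a vector into tangent and normal parts at $x$.

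The cost $f_c(x)=\langle c,x\rangle$ has gradient $c^\top$ and Hessian $S_{c^\perp}$. We denote its minimum by $f_c^*$. The predicted and actual decreases are
$$\operatorname{pred}(\xi)=-\langle c^\top,\xi\rangle-\tfrac12\langle S_{c^\perp}\xi,\xi\rangle,\qquad \operatorname{ared}(\xi)=f_c(x)-f_c(R_x(\xi)).$$
The classical trust-region subproblem is
$$P_x(\Delta)=\max\{\operatorname{pred}(\xi):\|\xi\|\leqslant\Delta\}.\tag{2.1}$$
A step with positive predicted decrease lies in the implicit trust region when
$$\operatorname{ared}(\xi)\geqslant\rho'\operatorname{pred}(\xi).\tag{2.2}$$

**Definition 2.1 (Universal Radius)** A number $\Delta>0$ is a universal radius at level $\rho'$ if every global solution of (2.1) satisfies (2.2), for all $c\in\mathbb R^N$ and all $x\in M$.

It would be too much to require (2.2) on the whole ball, since this already fails on the Grassmannian (Remark 4.1).

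The costs for which $x$ is a second-order critical point form the cone
$$K_x=\{v\in\nu_xM:S_v\succeq0\}.$$
For $v\in K_x$ we use the seminorm $\|\xi\|_v^2=\langle S_v\xi,\xi\rangle$.

**Definition 2.2 (Compatible Retraction)** The retraction is compatible if there is $r>0$ such that $f_v(R_x(\eta))=f_v(x)$ whenever $x\in M$, $v\in K_x$, $\eta\in\ker S_v$ and $\|\eta\|\leqslant r$.

A normal field along a curve is *parallel* if its derivative is tangent to $M$. The manifold has *constant principal curvatures* if the eigenvalues of $S_{v(t)}$ are constant for every parallel normal field $v(t)$ along every curve.

**THEOREM 2.1 (CHARACTERIZATION)** For $M$ and $R$ as above, the following are equivalent.

(a) There is $\Delta>0$ such that no Newton step of norm at most $\Delta$, taken at a point where the Hessian is positive definite, increases its cost $f_c$.

(b) For every $\rho'\in(0,1)$ there is a universal radius at level $\rho'$.

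(c) $M$ has constant principal curvatures and $R$ is compatible.

(d) There are $C,\Delta_0>0$, depending only on $M$ and $R$, such that for all $c$, all $x$ and all $\Delta\in(0,\Delta_0]$,
$$|\operatorname{ared}(\xi)-\operatorname{pred}(\xi)|\leqslant C\Delta\,P_x(\Delta)\quad\text{if }\|\xi\|\leqslant\Delta\text{ and }\operatorname{pred}(\xi)\geqslant0,\tag{2.3}$$
$$\Delta^2\,\bigl(f_c(x)-f_c^*\bigr)\leqslant C\,P_x(\Delta).\tag{2.4}$$

If $M$ has constant principal curvatures, then the exponential map and the metric projection $R_x(\xi)=\operatorname{argmin}_{y\in M}\|x+\xi-y\|$ are both compatible.

Both of these retractions are of second order; for the projection, see Absil and Malick (2012). For either of them, (c) is a condition on $M$ alone.

Two implications are immediate. Statement (d) gives (b) with $\Delta=\min\{\Delta_0,(1-\rho')/C\}$. Statement (b) gives (a), because the Newton steps in (a) solve (2.1). Section 3 proves the rest.

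### 2.2 *Geometric background*

We refer to Berndt et al. (2016) for submanifold geometry. The position vector is a parallel normal field. If $v(t)$ is a parallel normal field along $\gamma$, then $\|v\|$ and $\langle v,\gamma\rangle$ are constant, and
$$\dot v=-S_v\dot\gamma.\tag{2.5}$$
By the Codazzi equation, the trilinear form $T_v(\zeta,\xi,\eta)=\langle v,(\nabla_\zeta\alpha)(\xi,\eta)\rangle$ is totally symmetric. It vanishes for $v=x$. If $\xi(t)$ and $\eta(t)$ are parallel tangent fields along $\gamma$, then
$$\tfrac{d}{dt}\langle S_v\xi,\eta\rangle=T_v(\dot\gamma,\xi,\eta).\tag{2.6}$$

Fix $x_0\in M$. Let $\Phi$ be the group of normal parallel transports along loops at $x_0$. Let $\Phi_0$ be the subgroup arising from contractible loops, with Lie algebra $\mathfrak g$. The quotient $\Phi/\Phi_0$ is countable. We use two published results.

**THEOREM 2.2 (Olmos, 1990)** The group $\Phi_0$ is compact. On the orthogonal complement of its fixed vectors, it acts as the isotropy representation of a symmetric space. In particular, there is a subspace $\Sigma\subset\nu_{x_0}M$ that meets every $\Phi_0$-orbit and satisfies $\mathfrak g\Sigma\perp\Sigma$. This subspace contains *regular* vectors, namely vectors $u$ for which $\mathfrak gu$ is the whole orthogonal complement of $\Sigma$ in $\nu_{x_0}M$.

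**THEOREM 2.3 (Heintze et al., 1991; Hsiang et al., 1988)** $M$ has constant principal curvatures if and only if it is an isoparametric submanifold or a focal manifold of one. In this case $M$ is taut. In particular, each $f_c$ that is a Morse function has exactly one local minimizer.

Here *isoparametric* means that the principal curvatures are constant and the normal bundle is flat.

Since $x_0$ is fixed by $\Phi$, it belongs to $\Sigma$. A *frame* is the restriction $\iota$ to $\Sigma$ of normal parallel transport along a piecewise smooth curve starting at $x_0$. The curve ends at $\iota x_0$. By Theorem 2.2, every normal vector of $M$ has the form $\iota u$ for some frame $\iota$ and some $u\in\Sigma$.

The normal curvature operators, transported back to $x_0$, belong to $\mathfrak g$. The Ricci equation and $\mathfrak g\Sigma\perp\Sigma$ therefore show that the operators $S_{\iota u}$, $u\in\Sigma$, commute. Thus the tangent space at $\iota x_0$ splits into joint eigenspaces $E_n(\iota)$, indexed by finitely many vectors $n\in\Sigma$, with
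$$S_{\iota u}=\langle u,n\rangle I\ \text{ on }E_n(\iota),\qquad\langle x_0,n\rangle=-1.\tag{2.7}$$
We call these vectors the *curvature normals* of $\iota$.

## 3. Analysis of the Ratio

Section 3.1 shows that (c) implies (d) and treats the two standard retractions. Section 3.2 shows that (a) implies (c).

### 3.1 *Sufficiency*

In this subsection $M$ has constant principal curvatures, so parallel transport preserves the cones $K_x$. All constants depend only on $M$ and $R$.

The first lemma controls how a second point of $M$ appears from a minimizer.

**LEMMA 3.1** There is $C_1$ such that, for all $x,y\in M$ and $v\in K_x$,
$$\langle v,y-x\rangle\geqslant0\qquad\text{and}\qquad\|S_vy^\top\|^2\leqslant C_1\|v\|\,\langle v,y-x\rangle,$$
where $y^\top$ is the projection of $y$ onto $T_xM$.

*Proof.* Suppose that $f_v(y)<f_v(x)$. For small $\varepsilon>0$, the point $x$ is then a nondegenerate, nonglobal local minimizer of $f_{v-\varepsilon x}$. Such a minimizer persists under small changes of the cost vector, and almost every linear cost is a Morse function. This contradicts Theorem 2.3 and proves the first inequality.

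Let $\gamma$ be the geodesic from $x$ with unit velocity $\zeta$, and transport $v$ along it. The function $e(t)=\langle v(t),y-\gamma(t)\rangle$ is nonnegative on $\mathbb R$ by the first inequality. Since $\langle v(t),\gamma(t)\rangle$ is constant, (2.5) gives $\dot e(0)=-\langle S_v\zeta,y\rangle$. Compactness gives $|\ddot e|\leqslant\|\ddot v\|\leqslant L\|v\|$ for a constant $L$. Hence
$$0\leqslant e(0)+t\dot e(0)+\tfrac12L\|v\|t^2\quad\text{for all }t,$$
so that $\dot e(0)^2\leqslant2L\|v\|e(0)$. Maximizing over $\zeta$ completes the proof. □

The positive eigenvalues of $S_v$ can be arbitrarily small relative to $\|v\|$. This is why the usual estimates depend on a gap. The next lemma splits every $v\in K_x$ into pieces that do have a gap.

**LEMMA 3.2 (SPLITTING)** There is $\mu>0$ such that every $v\in K_x$ is a finite sum of vectors $v_j\in K_x$ for which each nonzero eigenvalue of $S_{v_j}$ is at least $\mu\|v_j\|$.

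*Proof.* By (2.7), the cone $K_{x_0}\cap\Sigma$ is polyhedral. Let $u_1,\dots,u_m$ generate it, and choose $\mu$ so that the eigenvalue condition holds for these finitely many vectors. Write $v=\iota u$. Then $u\in K_{x_0}\cap\Sigma$, so $u=\sum_ja_ju_j$ with $a_j\geqslant0$. The vectors $v_j=a_j\iota u_j$ have the required properties, because transport preserves norms and principal curvatures. □

We can now bound the Taylor remainders in terms of the Hessian seminorm.

**LEMMA 3.3** Assume that $R$ is compatible. There are $C_2,r>0$ such that, for $v\in K_x$, $y\in M$ and $\xi,\zeta\in T_xM$ with $\|\xi\|\leqslant r$,
$$\bigl|\langle v,R_x(\xi)-x\rangle-\tfrac12\|\xi\|_v^2\bigr|\leqslant C_2\|\xi\|\,\|\xi\|_v^2,\tag{3.1}$$
$$\bigl|\langle S_v\zeta,R_x(\xi)-x-\xi\rangle\bigr|\leqslant C_2\|\xi\|\bigl(\|\zeta\|_v^2+\|\xi\|_v^2\bigr),\tag{3.2}$$
$$\|y^\top\|_v^2\leqslant C_2\langle v,y-x\rangle.\tag{3.3}$$

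*Proof.* Each right-hand side is linear in $v$, and each left-hand side is the absolute value of a linear function of $v$. By Lemma 3.2 we may therefore assume that $\|v\|=1$ and that the nonzero eigenvalues of $S_v$ are at least $\mu$.

Write $\xi=\xi_0+\xi_1$, with $\xi_0\in\ker S_v$ and $\xi_1\perp\ker S_v$. Then $\|\xi_1\|^2\leqslant\|\xi\|_v^2/\mu$.

The function $\phi(\xi)=\langle v,R_x(\xi)-x\rangle$ is nonnegative by Lemma 3.1, and it vanishes at $\xi_0$ by compatibility. Hence $\phi'(\xi_0)=0$, and
$$\phi(\xi)=\tfrac12\phi''(\xi_0+\theta\xi_1)[\xi_1,\xi_1]\quad\text{for some }\theta\in[0,1].$$
Since $\phi''(0)=S_v$ and the third derivatives of $R$ are uniformly bounded, (3.1) follows.

Applying Lemma 3.1 to $y=R_x(\xi_0)$ shows that this point is orthogonal to the range of $S_v$. So are $x$ and $\xi_0$. Therefore
$$\langle S_v\zeta,R_x(\xi)-x-\xi\rangle=\langle S_v\zeta,R_x(\xi)-R_x(\xi_0)-\xi_1\rangle.$$
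The first vector on the right has norm $O(\|\zeta\|_v)$. The second has norm $O(\|\xi\|\|\xi_1\|)$, because the derivative of $R_x$ at $0$ is the identity. This proves (3.2).

Finally, $\|y^\top\|_v^2\leqslant\|S_vy^\top\|^2/\mu$, so (3.3) follows from Lemma 3.1. □

The link with the subproblem is that its multiplier moves the normal part of the cost into $K_x$.

*Proof that (c) implies (d).* Take $\Delta_0=\min\{r,1\}$, and let $\xi_*$ solve (2.1). By the optimality conditions (Moré and Sorensen, 1983), there is $\lambda\geqslant0$ such that
$$S_{c^\perp}+\lambda I\succeq0,\qquad(S_{c^\perp}+\lambda I)\xi_*=-c^\top,\qquad\lambda(\Delta-\|\xi_*\|)=0.$$
Put $v=c^\perp-\lambda x$. Then $v\in K_x$ and
$$c=v+\lambda x-S_v\xi_*.\tag{3.4}$$
It follows that
$$\operatorname{pred}(\xi)=\tfrac12\|\xi_*\|_v^2-\tfrac12\|\xi-\xi_*\|_v^2+\tfrac12\lambda\|\xi\|^2,\qquad P:=P_x(\Delta)=\tfrac12\|\xi_*\|_v^2+\tfrac12\lambda\Delta^2.$$
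Thus $\|\xi_*\|_v^2\leqslant2P$ and $\lambda\Delta^2\leqslant2P$. If $\|\xi\|\leqslant\Delta$ and $\operatorname{pred}(\xi)\geqslant0$, then $\|\xi-\xi_*\|_v^2\leqslant2P$, and hence $\|\xi\|_v^2\leqslant8P$.

For $y\in M$ we have $\langle x,y-x\rangle=-\frac12\|y-x\|^2$. Using (3.4),
$$\begin{aligned}\operatorname{pred}(\xi)-\operatorname{ared}(\xi)={}&\Bigl(\langle v,R_x(\xi)-x\rangle-\tfrac12\|\xi\|_v^2\Bigr)-\langle S_v\xi_*,R_x(\xi)-x-\xi\rangle\\&+\tfrac12\lambda\bigl(\|\xi\|^2-\|R_x(\xi)-x\|^2\bigr).\end{aligned}$$
By (3.1) and (3.2), the first two terms have modulus at most $8C_2\Delta P$ and $10C_2\Delta P$. The last is $O(\lambda\Delta^3)$, and hence $O(\Delta P)$. This proves (2.3).

Now let $y$ be a global minimizer of $f_c$. By (3.4) and (3.3),
$$\begin{aligned}f_c(x)-f_c^*&=\langle S_v\xi_*,y^\top\rangle-\langle v,y-x\rangle+\lambda(1-\langle x,y\rangle)\\&\leqslant\|\xi_*\|_v\|y^\top\|_v-C_2^{-1}\|y^\top\|_v^2+2\lambda\\&\leqslant\tfrac14C_2\|\xi_*\|_v^2+2\lambda\\&\leqslant\bigl(\tfrac12C_2+4\Delta^{-2}\bigr)P.\end{aligned}$$
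Since $\Delta\leqslant1$, this proves (2.4). □

It remains to check the two standard retractions.

**LEMMA 3.4** The exponential map and the metric projection are compatible.

*Proof.* Let $v\in K_x$ and $\eta\in\ker S_v$, and transport $v$ and $\eta$ along any curve from $x$. The function $\langle S_v\eta,\eta\rangle$ is nonnegative and initially zero. By (2.6) and polarization, $T_v$ therefore vanishes whenever two of its arguments lie in $\ker S_v$. This holds at every point of $M$.

Let $\sigma$ be the geodesic with initial velocity $\eta$. Transport $v$ along it, and put $h(t)=\|\dot\sigma(t)\|_{v(t)}^2$. Let $\xi_1(t)$ be the component of $\dot\sigma$ orthogonal to $\ker S_{v(t)}$. Then
$$|\dot h|=|T_v(\dot\sigma,\dot\sigma,\dot\sigma)|=O(\|\xi_1\|^2)=O(h),$$
where the last step uses the constancy of the spectrum of $S_{v(t)}$. Since $h(0)=0$, Gronwall's inequality gives $h\equiv0$. By (2.5), $v(t)$ is constant, and so is $f_v(\sigma(t))$. Thus the exponential map is compatible.

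For the projection, let $Z$ be the set of global minimizers of $f_v$. It contains $x$ by Lemma 3.1. Choose $z\in Z$ nearest to $x+\eta$. Geodesics from $z$ tangent to the kernel of $S_v$ at $z$ remain in $Z$, so $x+\eta-z$ is orthogonal to that kernel.

By Lemma 3.1, every point of $Z$ is orthogonal to the range of $S_v$ at $z$. The same is true of $\eta$, which is the velocity of a curve in $Z$. Therefore $x+\eta-z$ is normal at $z$, and its norm is at most $\|\eta\|$. When $\|\eta\|$ is below the reach of $M$, this identifies $z$ as the projection of $x+\eta$. □

### 3.2 *Necessity*

We now assume only (a). Let $v\in K_x$ and $\eta\in\ker S_v$, with $\|\eta\|\leqslant\Delta$. For $\varepsilon>0$, the cost vector $v-\varepsilon x-\varepsilon\eta$ has Hessian $S_v+\varepsilon I\succ0$ and Newton step $\eta$. Letting $\varepsilon\to0$ in (a) gives
$$f_v(R_x(\eta))\leqslant f_v(x).\tag{3.5}$$
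This inequality is the only consequence of (a) that we use. It first gives control of one eigenvalue.

**LEMMA 3.5 (SMALLEST CURVATURE)** The smallest eigenvalue $\lambda(v)$ of $S_v$ is constant along parallel normal fields. In particular, parallel transport preserves the cones $K_x$.

*Proof.* For $v\in\nu_xM$, put $\bar v=v+\lambda(v)x$. Then $\bar v\in K_x$ and $T_{\bar v}=T_v$. For $\eta\in\ker S_{\bar v}$, Taylor expansion gives
$$f_{\bar v}(R_x(t\eta))-f_{\bar v}(x)=\tfrac16t^3T_v(\eta,\eta,\eta)+O(t^4).$$
Applying (3.5) for both signs of $t$ shows that $T_v(\eta,\eta,\eta)=0$.

The multiplicity of $\lambda(v)$ is upper semicontinuous, so it is locally constant on an open dense subset $\mathcal O$ of the normal bundle. Near a point $(x,v)$ of $\mathcal O$, the function $\lambda$ is smooth and has a smooth unit eigenvector $\eta(\cdot)$.

Consider the curve $(y(t),v(t))$ through $(x,v)$ for which $\dot y=\eta(v(t))$ and $v(t)$ is parallel. Along it, $\dot\lambda=T_v(\dot y,\dot y,\dot y)=0$. Hence $\bar v(t)$ is parallel, with derivative $-S_{\bar v}\dot y=0$. It is therefore a constant vector $\bar v$, and each $y(t)$ is a critical point of $f_{\bar v}$ with the same critical value.

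Put $\eta=\dot y(0)$, and let $a$ be the intrinsic acceleration of $y$ at $0$. Differentiating $S_{\bar v}\dot y=0$ gives
$$T_v(\eta,\eta,\cdot)=-\langle S_{\bar v}a,\cdot\rangle.\tag{3.6}$$
Since $R$ is of second order, $R_x(t\eta)-y(t)=-\frac12t^2a+O(t^3)$ in normal coordinates at $x$. Expansion about the critical point $y(t)$ yields
$$f_{\bar v}(R_x(t\eta))-f_{\bar v}(x)=\tfrac18t^4\langle S_{\bar v}a,a\rangle+O(t^5).$$
By (3.5) and $S_{\bar v}\succeq0$, we obtain $S_{\bar v}a=0$. Equation (3.6) then gives $T_v(\eta,\eta,\cdot)=0$.

By density of $\mathcal O$, every normal vector $v$ has a unit eigenvector $\eta$ for $\lambda(v)$ with $T_v(\eta,\eta,\cdot)=0$.

Finally, let $v(t)$ be any parallel normal field. Choose such an eigenvector at time $t_0$, transport it, and use it as a test vector. By (2.6),
$$\lambda(v(t))\leqslant\lambda(v(t_0))+O((t-t_0)^2).$$
The Lipschitz function $\lambda(v(t))$ thus has derivative zero wherever it is differentiable, so it is constant. □

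The next lemma turns (3.5) into an equality.

**LEMMA 3.6 (FLAT DIRECTIONS)** The retraction is compatible. Moreover, if $v\in K_x$ and $\eta\in\ker S_v$, then the constant vector $v$ is normal to $M$ along the whole geodesic with initial velocity $\eta$.

*Proof.* Let $r_0$ be the reach of $M$, and let $y\in M$ satisfy $\|y-x\|<r_0$. Follow the gradient ascent flow $\gamma(t)$ of $f_y$ from $x$. Along it, $\|\gamma-y\|$ is nonincreasing. At a critical point $z$ of $f_y$, the vector $y-z$ is normal, so $y$ is the only critical point within distance less than $r_0$ of $y$. Hence $\gamma(t)\to y$.

Transport $v$ along $\gamma$. By Lemma 3.5,
$$\tfrac d{dt}\langle v(t),y-\gamma(t)\rangle=-\langle S_{v(t)}\dot\gamma,\dot\gamma\rangle\leqslant0.$$
The function being differentiated tends to zero, so $\langle v,y-x\rangle\geqslant0$. Thus $x$ minimizes $f_v$ on a neighbourhood of uniform size. Together with (3.5), this proves compatibility. It also shows that $R_x(\eta)$ is a local minimizer of $f_v$ for small $\eta\in\ker S_v$.

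Consider the closed set $Z=\{z\in M:v\in K_z\}$. Fix $z\in Z$, and let $\Pi$ project $T_zM$ onto the range of $S_v$. By the implicit function theorem, the solutions of
$$\Pi\operatorname{grad}(f_v\circ R_z)(\xi)=0$$
near zero form a graph over $\ker S_v$. This graph contains both $R_z^{-1}(Z)$ and $\ker S_v$ near zero. Consequently $Z$ coincides with $R_z(\ker S_v)$ near $z$.

Each component of $Z$ is therefore a compact submanifold with tangent spaces $\ker S_v$. Its second fundamental form in $M$ vanishes, because $R$ is of second order. It thus contains every geodesic tangent to it. □

We must now pass from the smallest eigenvalue to all eigenvalues. Put $\mathcal C=K_{x_0}\cap\Sigma$. By Lemma 3.5 and (2.7), *for every frame* $\iota$,
$$\mathcal C=\{u\in\Sigma:\langle u,n\rangle\geqslant0\text{ for all curvature normals }n\text{ of }\iota\}.\tag{3.7}$$
This is a proper polyhedral cone with $-x_0$ in its interior.

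Normalize the inward normals $n$ of its facets by $\langle x_0,n\rangle=-1$. By (3.7), each facet normal is a curvature normal of every frame. If $u$ lies in the relative interior of the facet with normal $n$, then $\ker S_{\iota u}=E_n(\iota)$. If $u$ lies in the interior of $\mathcal C$, then $S_{\iota u}\succ0$.

Let $s_n$ be the orthogonal reflection of $\Sigma$ in $n^\perp$. Let $W$ be the countable group generated by the reflections in the facets. Let $\Omega\subset\Sigma$ be the set of nonregular vectors. It is a proper algebraic subset, invariant under translation by multiples of $x_0$.

**LEMMA 3.7 (REFLECTION OF FRAMES)** If $\iota$ is a frame and $w\in W$, then $\iota w$ is a frame.

*Proof.* It suffices to take $w=s_n$ for a facet normal $n$. The relative interior of the facet contains a regular vector $u$. Otherwise, translating it by multiples of $x_0$ would fill an open subset of $\Omega$.

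Let $\sigma$ be a unit-speed geodesic from $\iota x_0$ with initial velocity in $E_n(\iota)$. Let $\tau_t$ denote normal transport along the curve defining $\iota$ followed by $\sigma|_{[0,t]}$, and put $\iota_t=\tau_t|_\Sigma$.

By Lemma 3.6, $\iota_tu$ is constant. Hence $\dot\sigma\in\ker S_{\iota_tu}=E_n(\iota_t)$, and (2.5) becomes
$$\tfrac d{dt}\iota_tu'=-\langle u',n\rangle\dot\sigma\qquad(u'\in\Sigma).\tag{3.8}$$

The acceleration $\ddot\sigma=\alpha(\dot\sigma,\dot\sigma)$ is normal and satisfies $\langle\ddot\sigma,\iota_tu'\rangle=\langle u',n\rangle$. For $\varphi\in\Phi_0$, Lemma 3.5 gives $\langle\ddot\sigma,\tau_t\varphi u\rangle\geqslant0$, with equality at the identity. Therefore $\ddot\sigma\perp\tau_t\mathfrak gu$. Since $u$ is regular, we conclude that $\ddot\sigma=\iota_tn$.

It follows from (3.8) that
$$\tfrac{d^2}{dt^2}\iota_tn=-\|n\|^2\iota_tn.$$
At $t=\pi/\|n\|$, we thus have $\iota_tn=-\iota n$. By (3.8), $\iota_t=\iota$ on $n^\perp$. Hence $\iota_t=\iota s_n$. □

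The following lemma is the finite termination of the reflection method of Motzkin and Schoenberg (1954). We include its short proof.

**LEMMA 3.8** The cones $w\mathcal C$, $w\in W$, cover $\Sigma$.

*Proof.* Start from $u_0\in\Sigma$. While $u_k\notin\mathcal C$, let $u_{k+1}=s_nu_k$, where the facet normal $n$ minimizes $\langle u_k,n\rangle/\|n\|$. Then
$$\langle u_{k+1}-u_k,-x_0\rangle=\|u_{k+1}-u_k\|/\|n\|.$$
Suppose that the process never stops. Since $\|u_k\|$ is constant, the step lengths are summable, and $u_k$ converges to some $u_\infty$. The largest constraint violation is half the step length, so $u_\infty\in\mathcal C$.

For large $k$, only facets whose hyperplanes contain $u_\infty$ can be violated. Reflections in these preserve the distance to $u_\infty$. That distance is therefore eventually constant, and hence zero. This contradicts $u_k\notin\mathcal C$. □

*Proof that (a) implies (c).* Compatibility was proved in Lemma 3.6. Let $n$ now be *any* curvature normal of *any* frame $\iota$. We claim that
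$$\langle wu,n\rangle\neq0\quad\text{for every }w\in W\text{ and every regular }u\in\operatorname{int}\mathcal C.\tag{3.9}$$

Choose a unit vector $\eta\in E_n(\iota)$, and transport $\iota$ along a curve with initial velocity $\eta$. The resulting frames $\iota_t$ satisfy $\dot\iota_0u'=-\langle u',n\rangle\eta$ for $u'\in\Sigma$. By Lemma 3.7, $\kappa_t=\iota_tw$ is a smooth curve of frames, based at the points $z(t)=\kappa_tx_0$.

Let $\tau_t$ be normal transport along a curve defining $\kappa_0$, followed by $z|_{[0,t]}$. Each map $k_t=\tau_t^{-1}\kappa_t$ is the restriction to $\Sigma$ of an element of $\Phi$, and $k_0$ is the inclusion.

The distance from $k_t$ to the compact orbit $\Phi_0k_0$ is continuous in $t$. It takes only countably many values, because $\Phi/\Phi_0$ is countable. It is therefore zero. Consequently $\dot k_0=L|_\Sigma$ for some $L\in\mathfrak g$, and
$$\dot\kappa_0u'=-S_{\kappa_0u'}\dot z(0)+\tau_0Lu'\qquad(u'\in\Sigma).\tag{3.10}$$

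Suppose that (3.9) fails at $u$, so that $\dot\kappa_0u=0$. Since $S_{\kappa_0u}\succ0$, the tangent and normal parts of (3.10) give $\dot z(0)=0$ and $Lu=0$.

The maps $e^{tL}$ then fix $u$, so they preserve $\mathfrak gu$ and its orthogonal complement $\Sigma$. Thus $L\Sigma\subset\Sigma$. Since also $L\Sigma\perp\Sigma$, we have $L\Sigma=0$. Equation (3.10) now gives $\dot\kappa_0=0$. This is impossible, because $\dot\kappa_0w^{-1}x_0=\eta$. The claim follows.

Choose a nonzero polynomial $q$ on $\Sigma$ that vanishes on $\partial\mathcal C\cup\Omega$. By (3.9) and Lemma 3.8, the hyperplane $n^\perp$ is covered by the zero sets of the countably many polynomials $q\circ w^{-1}$. By Baire's theorem, one of them vanishes identically on $n^\perp$. The linear form $\langle\cdot,n\rangle$ is then one of its finitely many linear factors, up to scale, and the scale is fixed by $\langle x_0,n\rangle=-1$. Hence the curvature normals of all frames together form a countable set.

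Every parallel normal field has the form $\iota_tu$. By (2.7), the ordered eigenvalues of $S_{\iota_tu}$ take values in a countable set. They are continuous in $t$, so they are constant. □

This completes the proof of Theorem 2.1.

## 4. Applications

We first list the problems covered by the theorem and state the resulting convergence rate. We then compute an explicit radius for the block eigenvalue problem.

### 4.1 *Checklist*

The results of Terng (1985) and Thorbergsson (1991) describe the manifolds in Theorem 2.3. They are products of orbits of isotropy representations of symmetric spaces, isoparametric hypersurfaces of spheres, and focal manifolds of such hypersurfaces. After scaling, and passing to a connected component if necessary, universal radii therefore exist for the following problems, with either standard retraction.

1. The cost $\operatorname{trace}(AQDQ^T)$ on the isospectral manifold $\{QDQ^T:Q\text{ orthogonal}\}$, for fixed diagonal $D$ and arbitrary symmetric $A$. This includes the block Rayleigh quotient and the Brockett cost on flag manifolds.
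2. The cost $\operatorname{trace}(A^TUDV^T)$ on the matrices with prescribed singular values. This includes linear costs on Stiefel manifolds and rotation groups.
3. Linear costs on the isoparametric hypersurfaces of Ferus et al. (1981), many of which are not homogeneous.

The theorem also excludes problems. By Lemma 3.1, statement (a) rules out nonglobal local minimizers. Consider rank-one approximation of symmetric tensors of order $d\geqslant3$ in at least two variables, for which $M=\{z^{\otimes d}:\|z\|=1\}$. The cost $-2z_1^d-z_2^d$ has a nonglobal local minimizer at $z=e_2$. Thus no second-order retraction has a universal radius on this manifold.

The absence of nonglobal local minimizers is not sufficient. A Möbius image of the Clifford torus in $S^3$ is still taut. If it lies in an open hemisphere, it is not a product of circles and hence is not isoparametric.

### 4.2 *Global convergence*

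Statement (d) also covers inexact steps, provided that they achieve a fixed fraction of the best model decrease.

**COROLLARY 4.1 (COST-INDEPENDENT RATE)** Suppose that $M$ has constant principal curvatures and $R$ is compatible. Fix $\rho'\in(0,1)$ and $\beta\in(0,1]$, and put $\Delta=\min\{\Delta_0,\beta(1-\rho')/C\}$. Then every step with $\|\xi\|\leqslant\Delta$ and $\operatorname{pred}(\xi)\geqslant\beta P_x(\Delta)$ satisfies (2.2).

Moreover, let $x_{k+1}=R_{x_k}(\xi_k)$, where each $\xi_k$ satisfies (2.2) and $\operatorname{pred}(\xi_k)\geqslant\beta P_{x_k}(\Delta)$. For every linear cost and every starting point,
$$f_c(x_k)-f_c^*\leqslant\Bigl(1-\frac{\rho'\beta\Delta^2}{C}\Bigr)^k\bigl(f_c(x_0)-f_c^*\bigr).$$

*Proof.* By (2.3),
$$\operatorname{ared}(\xi)\geqslant\operatorname{pred}(\xi)-C\Delta P_x(\Delta)\geqslant\rho'\operatorname{pred}(\xi).$$
For the iteration, (2.4) gives
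$$\operatorname{ared}(\xi_k)\geqslant\rho'\beta P_{x_k}(\Delta)\geqslant\rho'\beta\Delta^2C^{-1}\bigl(f_c(x_k)-f_c^*\bigr).\qquad\square$$

Thus a method with this fixed radius needs neither function evaluations nor rejected steps. The number of iterations required to reduce the optimality gap by a prescribed factor is bounded independently of the data. This includes starts at saddle points and costs whose minimizers are not isolated.

When the Hessian is positive definite, unpreconditioned truncated conjugate gradients achieves $\beta=\frac12$ if it is run to the boundary or to convergence (Yuan, 2000). At other points, the hypothesis requires an inner solver that detects negative curvature.

### 4.3 *Application: Extreme Symmetric Generalized Eigenspaces*

Let $A$ be symmetric and let $B$ be symmetric positive definite. Represent a $p$-dimensional subspace by $X$ with $X^TBX=I$, and a step by $\eta$ with $X^TB\eta=0$. Use the cost $\operatorname{trace}((X^TBX)^{-1}X^TAX)$ and the retraction $\operatorname{colsp}(X+\eta)$. Equations (4.13) and (4.14) of Baker et al. (2008) state that
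$$\operatorname{pred}(\eta)=\operatorname{trace}\hat M,\qquad\operatorname{ared}(\eta)=\operatorname{trace}\bigl((I+\eta^TB\eta)^{-1}\hat M\bigr),$$
where
$$\hat M=\eta^TB\eta\,X^TAX-2\eta^TAX-\eta^TA\eta.$$

Multiply $X$ and $\eta$ on the right by a common orthogonal matrix so that $\eta^TB\eta=\operatorname{diag}(\sigma_i^2)$. Then
$$\operatorname{pred}(\eta)=\sum_i\hat M_{ii},\qquad\operatorname{ared}(\eta)=\sum_i\frac{\hat M_{ii}}{1+\sigma_i^2}.\tag{4.1}$$
The entry $\hat M_{ii}$ now depends only on the $i$th columns of $X$ and $\eta$.

**THEOREM 4.1 (BLOCK RADIUS)** In this basis, form $\tilde\eta$ by setting to zero every column of $\eta$ for which $\hat M_{ii}<0$. Then
$$\operatorname{pred}(\tilde\eta)\geqslant\operatorname{pred}(\eta),\qquad\operatorname{ared}(\tilde\eta)\geqslant\frac{\operatorname{pred}(\tilde\eta)}{1+\max_i\sigma_i^2}.$$
For the norm $\operatorname{trace}(\eta^TB\eta)^{1/2}$, the number $\sqrt{1/\rho'-1}$ is a universal radius at level $\rho'$, for every block size $p$.

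*Proof.* Deleting these columns removes exactly the negative terms from both sums in (4.1), which proves the inequalities. Deleting a column also shortens the step. A global solution of the subproblem can therefore have no negative $\hat M_{ii}$, so it equals $\tilde\eta$. Finally, it satisfies $1+\sigma_i^2\leqslant1+\Delta^2=1/\rho'$ for each $i$. □

**REMARK 4.1** For $p\geqslant2$, the implicit trust region need not contain any ball centred at the origin. Take $B=I$, and suppose that $(I-XX^T)AX$ has singular triples $(g_i,u_i,v_i)$ with $0<g_1<g_2$. For $\eta=-s\,u_1v_1^T+t\,u_2v_2^T$, the two nonzero terms of the first sum in (4.1) are
$$2g_1s+O(s^2)\qquad\text{and}\qquad-2g_2t+O(t^2).$$
For small $s>0$, they cancel at some $t=sg_1/g_2+O(s^2)<s$, where $\operatorname{ared}(\eta)<0$. Decreasing $t$ slightly gives an arbitrarily short step with $\operatorname{pred}(\eta)>0>\operatorname{ared}(\eta)$.

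## 5. Concluding remarks

We determined when the Newton model has a trust-region radius that serves every linear cost on a compact connected submanifold of a sphere. For the exponential map and the metric projection, this happens exactly for isoparametric submanifolds and their focal manifolds. On these manifolds, the same estimates yield a global linear rate that is independent of the cost.

The spherical hypothesis cannot be dropped. On a compact hypersurface of $\mathbb R^N$ with definite second fundamental form, every nonzero normal vector has a uniformly nonsingular shape operator after normalization. Statement (a) then follows from Taylor's theorem, whether or not the principal curvatures are constant.

Our constants depend on the manifold, including its dimension and, for a flag manifold, the chosen weights. We computed an explicit radius only for the Grassmannian. The rate counts outer iterations and does not bound the work of the inner solver. Explicit constants for flag manifolds, and corresponding bounds on inner work, remain to be found.

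## REFERENCES

Absil, P.-A., Baker, C. G., and Gallivan, K. A. (2007). Trust-region methods on Riemannian manifolds. *Found. Comput. Math.*, **7**, 303–330.

Absil, P.-A. and Malick, J. (2012). Projection-like retractions on matrix manifolds. *SIAM J. Optim.*, **22**, 135–158.

Alimisis, F. and Vandereycken, B. (2022). Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.

Baker, C. G., Absil, P.-A., and Gallivan, K. A. (2008). An implicit trust-region method on Riemannian manifolds. *IMA J. Numer. Anal.*, **28**, 665–689.

Berndt, J., Console, S., and Olmos, C. (2016). *Submanifolds and Holonomy*, 2nd edition. CRC Press.

Boumal, N., Absil, P.-A., and Cartis, C. (2019). Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, **39**, 1–33.

Ferus, D., Karcher, H., and Münzner, H. F. (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, **177**, 479–502.

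Goyens, F. and Royer, C. W. (2024). Riemannian trust-region methods for strict saddle functions with complexity guarantees. arXiv:2402.07614.

Heintze, E., Olmos, C., and Thorbergsson, G. (1991). Submanifolds with constant principal curvatures and normal holonomy groups. *Internat. J. Math.*, **2**, 167–175.

Hsiang, W.-Y., Palais, R. S., and Terng, C.-L. (1988). The topology of isoparametric submanifolds. *J. Differential Geom.*, **27**, 423–460.

Karimireddy, S. P., Stich, S. U., and Jaggi, M. (2018). Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Miyaoka, R. (2013). Transnormal functions on a Riemannian manifold. *Differential Geom. Appl.*, **31**, 130–139.

Moré, J. J. and Sorensen, D. C. (1983). Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, **4**, 553–572.

Motzkin, T. S. and Schoenberg, I. J. (1954). The relaxation method for linear inequalities. *Canad. J. Math.*, **6**, 393–404.

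Olmos, C. (1990). The normal holonomy group. *Proc. Amer. Math. Soc.*, **110**, 813–818.

Rebjock, Q. and Boumal, N. (2023). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

Terng, C.-L. (1985). Isoparametric submanifolds and their Coxeter groups. *J. Differential Geom.*, **21**, 79–107.

Thorbergsson, G. (1991). Isoparametric foliations and their buildings. *Ann. of Math.*, **133**, 429–446.

Wang, Q.-M. (1987). Isoparametric functions on Riemannian manifolds. I. *Math. Ann.*, **277**, 639–646.

Yuan, Y. (2000). On the truncated conjugate gradient method. *Math. Program.*, **87**, 561–573.
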